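\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\newcommand{\method}[2]{\fbox{\parbox{0.85\textwidth}{\centerline{\bf #1}\medskip #2}}}

\title{\textbf{Superlinear Global Rates\\ under Quartic Regularity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex functions with a bounded and positive definite fourth derivative can be
minimized at a global linear rate. For the Euclidean norm, the best known bound
is $O(q^{-1/5}m)$ iterations, where $1/q$ is the quartic condition number and
$m$ is the logarithm of the inverse relative accuracy. We improve both the
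product form of this bound and its linear growth in $m$. For every convex
quartic polynomial of this class in $n$ variables, with any simple composite
term, a smoothed Newton method needs $O(\Gamma+m/\ln(2+m/\Gamma))$ steps, where
$\Gamma=q^{-7/3}\ln(2/q)\ln(2n)$. For quartic regular functions with Lipschitz
continuous fourth derivative, the same bound holds up to an additive term
independent of the accuracy. In high dimension, the order $m/\ln m$ is optimal
for deterministic methods with our smoothed oracle, and they cannot reach it
with the ordinary second-order oracle. When the quartic part is an explicit sum
of fourth powers, we obtain the dimension-free bound
$O(m+q^{-1/5}m^{4/5}\ln^{1/5}m)$.
\end{abstract}

\section{Introduction}

\noindent{\bf Motivation.}
Consider the problem
\begin{equation}\label{prob}
F^*=\min_{x\in\dom\psi}\big[\,F(x)=f(x)+\psi(x)\,\big],
\end{equation}
where $\psi$ is a simple closed convex function and $f$ is convex and four times
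continuously differentiable on an open convex subset of $\R^n$.
Nesterov~\cite{QR} calls $f$ \emph{quartic regular} (Q-regular) if
\begin{equation}\label{qreg}
\mu\|h\|^4\le D^4f(x)[h]^4\le L\|h\|^4,\qquad h\in\R^n .
\end{equation}
The lower bound is required on $\dom\psi$, and the upper one at all points
$y+\frac12(y-z)$ with $y,z\in\dom\psi$. Let $\mu>0$, let
$\Delta_0\ge F(x_0)-F^*$ be known, and put
\[
q=\mu/L,\qquad m=\ln(\Delta_0/\epsilon).
\]
The main theorem of \cite{QR} states that a Newton method with quartic
regularization finds an $\epsilon$-solution in $\frac{22}{3}q^{-1/3}m$
iterations, even if the Hessian at the solution is singular.

For the Euclidean norm, the exponent can be reduced. Restarting an optimal
third-order method \cite{Carmon,KG} as in \cite{Gas} gives $O(q^{-1/5}m)$
iterations, and such methods have second-order implementations
\cite{Super,Dorn}. Recently, Bai \cite{Bai} proved that this product is optimal
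on the larger class of uniformly convex functions of degree four with Lipschitz
continuous third derivative. The bounds for special quartic polynomials
\cite{Adil,Bullins,Kuruzov} are also at least a power of a condition number, or
of the problem size, times $m$.

Faster rates at degenerate solutions are known locally. Deflation \cite{LVZ}
restores quadratic convergence in a neighborhood which depends on the instance.
Fourth-order methods converge superlinearly \cite{DN,Welzel}, but each of their
steps minimizes a regularized quartic polynomial, and this brings us back to the
initial question.

In this paper, we show that the condition number need not be paid again for
every digit of accuracy. For a convex quartic polynomial and a fixed direction
$w$, the function $x\mapsto\la\nabla^2f(x)w,w\ra$ is a nonnegative quadratic. If
it is small at the solution, it helps to locate the solution. If it is large,
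the Newton step works well along $w$. As the accuracy grows, each direction
passes from the first situation to the second only once, so the difficulties at
all scales share one budget.

The use of flat directions as additional equations is the idea of deflation, and
the counting of transitions recalls the crossover events of Vavasis and Ye
\cite{VY}. We find the flat directions by matrix multiplicative weights
\cite{TRW,AK}. Online learning was used earlier to obtain global superlinear
rates for strongly convex functions in \cite{JJM}.

\medskip\noindent{\bf Contents.}
Section~\ref{sc-expl} treats functions whose quartic part is an explicit sum of
fourth powers. A thresholding step reduces $O(q^{-1/5}m)$ to
\[
O\big(m+q^{-1/5}m^{4/5}\ln^{1/5}m\big)
\]
iterations (Theorem~\ref{th-expl}). In Section~\ref{sc-step}, we drop this
structure and study a Newton step for a smoothed objective.
Section~\ref{sc-main} contains the main result, Theorem~\ref{th-main}, with the
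bound
\begin{equation}\label{main}
O\Big(\Gamma+\frac{m}{\ln(2+m/\Gamma)}\Big),\qquad
\Gamma=q^{-7/3}\ln\frac2q\,\ln(2n).
\end{equation}
Section~\ref{sc-low} gives two lower bounds for deterministic methods on convex
quartic polynomials: $\Omega(q^{-1/5}m)$ for the ordinary second-order oracle,
and $\Omega(m/\ln m)$ for the smoothed one. In Section~\ref{sc-app}, we apply the
results to polynomials, general Q-regular functions, and $\ell_4$-regression.

Unlike \cite{QR}, we treat only Euclidean norms. For functions other than
polynomials, the start of the fast regime depends on the modulus of continuity
of $D^4f$. The absolute constant in \eqref{main} is very large, and we do not
claim that the exponent $7/3$ is sharp.

\medskip\noindent{\bf Notation.}
Throughout, $\|\cdot\|$ is the standard Euclidean norm or the induced norm of a
multilinear form. For a symmetric form, the latter is attained at equal
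arguments \cite{Banach}. Thus, \eqref{qreg} gives $\|D^4f(x)\|\le L$. For
symmetric matrices, $\la A,X\ra=\tr(AX)$ and $A[h]^2=\la Ah,h\ra$. If
$A\succeq0$, then $\|h\|_A^2=A[h]^2$. For $\Sigma=\sum_iw_iw_i^T$ and a form $T$,
we put $T[\Sigma]=\sum_iT[w_i]^2$. Constants in $O(\cdot)$ are absolute unless
stated otherwise.

We denote by $x^*$ the solution of \eqref{prob}, and by $\mathcal S(x)$ one step
of the method of \cite{QR}. This step minimizes the sum of a convex quadratic, a
multiple of $\|y-x\|^4$, and $\psi(y)$. We use two facts from
\cite[Theorems 6, 7, 9]{QR}. For Q-regular $f$ and $x\in\dom\psi$,
\begin{gather}
F(x)-F^*\ge f(x)-f(x^*)-\la\nabla f(x^*),x-x^*\ra\ge\tfrac{\mu}{72}\|x-x^*\|^4,
\label{growth}\\
F(\mathcal S(x))-F^*\le(1-\alpha)(F(x)-F^*),\qquad\alpha=\tfrac3{22}q^{1/3}.
\label{base}
\end{gather}
Any contraction of the form \eqref{base} gives a computable estimate of the
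residual:
\begin{equation}\label{cert}
\alpha(F(x)-F^*)\le F(x)-F(\mathcal S(x))\le F(x)-F^*.
\end{equation}

\section{Functions with explicit quartic part}\label{sc-expl}

In this section, $\psi\equiv0$ and $m\ge2$.

\begin{assumption}\label{as-expl}
We have $\|D^4f(x)\|\le L$ on $\R^n$, and we know matrices $B_i$ and vectors
$b_i$ such that $f(x)-\frac1{24}\sum_i\|B_ix-b_i\|^4$ is convex and
$\sum_i\|B_ih\|^4\ge\mu\|h\|^4$ for all $h$.
\end{assumption}

If the convex remainder is quadratic, then $\mu$ and $L$ are exactly the
parameters in \eqref{qreg}. We start with a factorization argument of Maurey's
type.

\begin{lemma}\label{lm-weights}
There are weights $s_i\ge0$ with $\sum_is_iB_i^TB_i\succeq I$ and
$\sum_is_i^2\le3/\mu$.
\end{lemma}
\begin{proof}
By the minimax theorem,
\[
\max_{s\ge0,\,\|s\|\le1}\lambda_{\min}\Big(\sum_is_iB_i^TB_i\Big)
=\min_{X\succeq0,\,\tr X=1}\Big(\sum_i\la B_i^TB_i,X\ra^2\Big)^{1/2}.
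\]
For a centered Gaussian vector $\xi$ with covariance $X$, we have
$\mu\le\mu\mathsf E\|\xi\|^4\le\sum_i\mathsf E\|B_i\xi\|^4
\le3\sum_i\la B_i^TB_i,X\ra^2$. It remains to rescale $s$.
\end{proof}

The weights depend only on the matrices $B_i$. We regard them as data and do not
count the semidefinite problem which defines them. In the regression example of
Section~\ref{sc-app}, they are all equal to one.

For a point $x$ and a level $\lambda>0$, let $u_i=B_ix-b_i$. Put $c_i=u_i$ if
$\|u_i\|^2>\lambda s_i$, and $c_i=0$ otherwise. Our prediction of $x^*$ is
\[
z_\lambda(x)=\arg\min_z\sum_is_i\|B_iz-b_i-c_i\|^2 .
\]
With $u_i^*=B_ix^*-b_i$, define
\[
\omega(\lambda)=\frac1\lambda\sum_{i:\ \|u_i^*\|^2\le4\lambda s_i}s_i\|u_i^*\|^2 .
\]

\begin{lemma}\label{lm-pred}
If $f(x)-F^*\le\delta$, then $\mu\|x-x^*\|^4\le384\,\delta$ and
\begin{equation}\label{pred}
\|z_\lambda(x)-x^*\|^2\le96\,\delta/\lambda+\lambda\,\omega(\lambda).
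\end{equation}
If $0<\lambda_{t+1}\le\lambda_t/\sqrt2$ for all $t\ge0$, then
$\sum_t\omega(\lambda_t)\le42/\mu$.
\end{lemma}
\begin{proof}
Let $d_i=u_i-u_i^*$. The Bregman distance of $\|\cdot\|^4$ from $u_i^*$ to $u_i$
is
\[
D_i=2\|u_i^*\|^2\|d_i\|^2+(\|u_i\|^2-\|u_i^*\|^2)^2,
\]
and $\sum_iD_i\le24\delta$ by Assumption~\ref{as-expl}. Using the first term when
$\|u_i^*\|\ge\frac12\|u_i\|$, and the second one otherwise, we get
\[
D_i\ge\tfrac14\max\{\|u_i\|^2,\|u_i^*\|^2\}\|d_i\|^2\ge\tfrac1{16}\|d_i\|^4 .
\]
This proves the first claim.

If $\|u_i\|^2>\lambda s_i$, then
$s_i\|c_i-u_i^*\|^2=s_i\|d_i\|^2\le4D_i/\lambda$. If $\|u_i\|^2\le\lambda s_i$
and $\|u_i^*\|^2>4\lambda s_i$, then $\|u_i^*\|\le2\|d_i\|$, and
$s_i\|u_i^*\|^2\le\|u_i^*\|^2\|d_i\|^2/\lambda\le4D_i/\lambda$. The remaining
indices contribute at most $\lambda\omega(\lambda)$. Hence,
$\sum_is_i\|c_i-u_i^*\|^2$ is bounded by the right-hand side of \eqref{pred}. The
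least-squares step projects $(c_i)$ onto an affine subspace containing
$(u_i^*)$. So the same bound holds for
$\sum_is_i\|B_i(z_\lambda(x)-x^*)\|^2\ge\|z_\lambda(x)-x^*\|^2$.

Finally, the contribution of index $i$ to $\sum_t\omega(\lambda_t)$ is at most
$4s_i^2\sum_{j\ge0}2^{-j/2}\le14s_i^2$.
\end{proof}

Let $\mathcal A_N(y)$ be the best of the first $N$ iterates of the optimal
third-order method of \cite{Carmon} started at $y$. By
\cite[Theorem 1 and Section 3.1]{Carmon}, there is an absolute constant $C_0$
such that
\begin{equation}\label{tensor}
f(\mathcal A_N(y))\le f(u)+C_0L\|u-y\|^4/N^5\qquad\text{for all }u\in\R^n .
\end{equation}
Put $\hat\alpha=\frac12m^{-1/3}$ and $N_0=\lceil(768C_0/(qm))^{1/5}\rceil$. Take
$u=y+2\hat\alpha(x^*-y)$ in \eqref{tensor}, and use convexity and the first claim
of Lemma~\ref{lm-pred}. We see that for $N\ge N_0$, relations \eqref{base} and
\eqref{cert} hold with $(\mathcal A_N,\hat\alpha)$ in place of
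$(\mathcal S,\alpha)$.
\begin{equation}\label{met-expl}
\method{Restarts with Thresholding}{
{\bf Initialization.} Choose $\beta\in[2,m]$. Set
$\ell=\lceil\log_\beta(1/\hat\alpha)\rceil$,
$J=\lceil m/(\ell\ln\beta)\rceil$, $\delta_t=\beta^{-t}\Delta_0$, and
$\lambda_t=(\mu J\delta_t)^{1/2}$.\\[1ex]
{\bf $k$th stage ($0\le k<J$).} For $N=N_0,2N_0,4N_0,\dots$:\\
(a) Set $y=x_k$. For $t=k\ell,\dots,(k+2)\ell-1$, replace $y$ by
$\mathcal A_N(z_{\lambda_t}(y))$.\\
(b) If $f(y)-f(\mathcal A_N(y))\le\hat\alpha\,\delta_{(k+1)\ell}$, set
$x_{k+1}=y$ and end the stage.}
\end{equation}

\begin{theorem}\label{th-expl}
Under Assumption~\ref{as-expl}, we have $f(x_J)-F^*\le\epsilon$. The total number
of inner iterations and least-squares steps is
\begin{equation}\label{rate-expl}
O\Big(\frac m{\ln\beta}\Big[1+\Big(\frac{\beta\ln m}{qm}\Big)^{1/5}\Big]\Big).
\end{equation}
For $\beta=2$, this is $O(m+q^{-1/5}m^{4/5}\ln^{1/5}m)$.
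\end{theorem}
\begin{proof}
By \eqref{cert}, test (b) ensures $f(x_k)-F^*\le\delta_{k\ell}$ for all $k$. Let
$\omega_k$ be the largest value of $\omega(\lambda_t)$ in stage $k$. Each $t$
occurs in at most two stages, so $\sum_k\omega_k\le84/\mu$. If
$f(y)-F^*\le\delta_t$, then \eqref{pred} gives
\[
\|z_{\lambda_t}(y)-x^*\|^4\le\frac{\delta_t}{\mu J}(96+\mu J\omega_k)^2 .
\]
Suppose that $N\ge N_k^*:=(C_0\beta/(qJ))^{1/5}(96+\mu J\omega_k)^{2/5}$. By
\eqref{tensor}, the residual of the next point is at most $\delta_{t+1}$. So loop
(a) ends with residual at most
$\delta_{(k+2)\ell}\le\hat\alpha\delta_{(k+1)\ell}$, and the test is passed.
Thus, stage $k$ costs $O(\ell(N_0+N_k^*))$. By concavity,
$\sum_k(96+\mu J\omega_k)^{2/5}\le180^{2/5}J$. Since $\ell\ln\beta$ is of the
order $\ln m$ and $J$ is of the order $m/\ln m$, we obtain \eqref{rate-expl}.
\end{proof}

The gain over $q^{-1/5}m$ is thus a factor of the order
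$\min\{1/q,\,m/\ln m\}^{1/5}$.

\section{Smoothed Newton step}\label{sc-step}

A general Q-regular function has no residuals to be thresholded. Instead, for a
matrix $\Sigma\succeq0$, we consider the function
\[
f_\Sigma(x)=f(x)+\tfrac12\la\nabla^2f(x),\Sigma\ra .
\]
Given $(x,\Sigma)$, the \emph{smoothed oracle} returns $f_\Sigma(x)$ and
\[
\nabla f_\Sigma(x)=\nabla f(x)+\tfrac12D^3f(x)[\Sigma],\qquad
\nabla^2f_\Sigma(x)=\nabla^2f(x)+\tfrac12D^4f(x)[\Sigma].
\]
For $\Sigma=0$, it is the ordinary second-order oracle. Its cost is discussed in
Section~\ref{sc-app}. Fix $\beta\ge2$ and put
\begin{equation}\label{param}
\nu=2^6\beta,\qquad\tau=2^8\nu/q,\qquad\Lambda=2^6\nu\tau,\qquad
\bar r=(72\Delta_0/\mu)^{1/4}.
\end{equation}

\begin{assumption}\label{as-main}
The function $f$ is Q-regular. The ball $\|y-x^*\|\le2\Lambda\bar r$ lies in
$\dom f$, and for all $y,z$ in this ball,
\[
\|D^4f(y)\|\le L,\qquad\|D^4f(y)-D^4f(z)\|\le L/\Lambda .
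\]
\end{assumption}

For a Q-regular quartic polynomial, this holds for every starting point.

Let $H=\nabla^2f(x^*)$ and $T=D^3f(x^*)$. For $0<r\le\bar r$, we call
$x\in\dom\psi$ \emph{$r$-close} if
\[
\|x-x^*\|\le r,\qquad\|x-x^*\|_H^2\le Lr^4 .
\]
Replacing $F(x)$ by $F(rx)/(Lr^4)$, we can make $L=r=1$ and $\mu=q$. This divides
the Hessians by $Lr^2$ and $\Sigma$ by $r^2$. We then say that we work \emph{in
scale $r$}.

\begin{lemma}\label{lm-close}
If $F(x)-F^*\le\mu r^4/72$, then $x$ is $r$-close. If $x$ is $r$-close and
$A=\nabla^2f(x)$, then
\begin{equation}\label{AH}
H\preceq2A+Lr^2I,\qquad A\preceq2H+Lr^2I .
\end{equation}
Moreover, in scale $r$, for all $w$, all unit $u$, and all $\Sigma\succeq0$ with
$\tr\Sigma\le\tau$,
\begin{gather}
\|(A-H)w\|\le\tfrac32(\|w\|_H+\|w\|),\label{rot}\\
M(u):=D^4f(x)[u]^2+2\Lambda^{-2}A+\Lambda^{-1}I\succeq0,\label{psd}\\
A\preceq\tfrac98\nabla^2f_\Sigma(x)+I .\label{AG}
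\end{gather}
\end{lemma}
\begin{proof}
We work in scale $r$ and put $h=x-x^*$. For $\|u\|\le1$, we have
$0\preceq\nabla^2f(x^*\pm u)\preceq H\pm T[u]+\frac12I$. Hence, for all $a,b$,
\begin{equation}\label{third}
\|T[a,b]\|^2\le\big(\|a\|_H^2+\tfrac12\|a\|^2\big)
\big(\|b\|_H^2+\tfrac12\|b\|^2\big).
\end{equation}
If $F(x)-F^*\le q/72$, then $\|h\|\le1$ by \eqref{growth}. Since the fourth
derivative is nonnegative on $[x^*,x]$,
\[
\tfrac1{72}\ge\tfrac12\|h\|_H^2+\tfrac16T[h]^3\ge\tfrac13\|h\|_H^2-\tfrac1{12}.
\]
So $\|h\|_H\le1$, which is the first claim.

Inequalities \eqref{AH} follow from convexity and
$\nabla^2f(y+h)+\nabla^2f(y-h)\preceq2\nabla^2f(y)+I$ with $y=x$ and $y=x^*$.
Inequality \eqref{rot} follows from $\|A-H-T[h]\|\le\frac12$ and \eqref{third}.
Next, by Assumption~\ref{as-main},
\[
0\preceq\nabla^2f(x+\Lambda u)+\nabla^2f(x-\Lambda u)\preceq\Lambda^2M(u).
\]
Finally, applying \eqref{psd} to the eigenvectors of $\Sigma$, we get
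$\nabla^2f_\Sigma(x)\succeq(1-\tau\Lambda^{-2})A-\frac{\tau}{2\Lambda}I$. This
gives \eqref{AG}.
\end{proof}

The smoothing has to create enough curvature, while $\Sigma$ stays almost in the
kernel of $H$. Under these two conditions, one undamped step gains the factor
$\beta$.

\begin{lemma}\label{lm-step}
Let $x$ be $r$-close, $\Sigma\succeq0$, and $G=\nabla^2f_\Sigma(x)$. Suppose that
in scale $r$,
\begin{equation}\label{good}
\tr\Sigma\le\tau,\qquad G\succeq\nu I,\qquad\la H,\Sigma\ra\le1/\nu .
\end{equation}
Then the point
\begin{equation}\label{step}
x_+=\arg\min_y\big[\la\nabla f_\Sigma(x),y-x\ra+\tfrac12G[y-x]^2+\psi(y)\big]
\end{equation}
is $\beta^{-1/4}r$-close, and $F(x_+)-F^*\le Lr^4/\beta$.
\end{lemma}
\begin{proof}
We work in scale $r$. Put $h=x-x^*$, $d=x_+-x^*$, $\gamma=G[d]^2$, and
$e=\nabla f_\Sigma(x)-Gh-\nabla f(x^*)$. The optimality conditions are
\begin{equation}\label{opt}
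-\nabla f(x^*)-e-Gd\in\partial\psi(x_+),\qquad-\nabla f(x^*)\in\partial\psi(x^*).
\end{equation}
By monotonicity, $\gamma\le-\la e,d\ra$. Note that
\begin{align*}
e-\tfrac12T[\Sigma]={}&-\int_0^1tD^3f(x^*+th)[h]^2dt\\
&+\frac12\int_0^1\big(D^4f(x^*+th)-D^4f(x)\big)[\Sigma]\,h\,dt .
\end{align*}
By \eqref{third}, the norm of this vector is at most
$\frac34+\frac13+\frac\tau{2\Lambda}\le\frac32$. Further, for $\|u\|\le1$,
\[
0\le\la\nabla^2f(x^*+u),\Sigma\ra
\le\la H,\Sigma\ra+\la T[\Sigma],u\ra+(G-A)[u]^2+\tfrac\tau{2\Lambda}\|u\|^2,
\]
where $A=\nabla^2f(x)$. Taking $u=d/\max\{1,\|d\|\}$ and using \eqref{good}, we
get $-\la T[\Sigma],d\ra\le(1+\|d\|)/\nu+(1+1/\nu)\gamma$. Since $\nu\ge128$ and
$2\|d\|\le2\sqrt{\gamma/\nu}\le\gamma/5+5/\nu$, it follows that
\[
\gamma\le-\la e,d\ra\le2\|d\|+\frac1{2\nu}+\frac{11}{20}\gamma
\le\frac34\gamma+\frac6\nu .
\]
Thus, $\gamma\le24/\nu$ and $\|d\|^2\le24/\nu^2$. By \eqref{AH} and \eqref{AG},
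\[
\|d\|_H^2\le\tfrac94\gamma+3\|d\|^2\le\tfrac52\gamma\le60/\nu<1/\beta .
\]
So $x_+$ is $\beta^{-1/4}$-close. Finally, by \eqref{opt} and convexity,
\begin{align*}
F(x_+)-F^*&\le f(x^*+d)+f(x^*-d)-2f(x^*)-\la e,d\ra-\gamma\\
&\le\|d\|_H^2+\tfrac1{12}\|d\|^4+6/\nu-\gamma/4\le61/\nu<1/\beta .\qedhere
\end{align*}
\end{proof}

\section{Learning the smoothing matrix}\label{sc-main}

The last condition in \eqref{good} involves the unknown matrix $H$. We therefore
make a series of steps with a trial matrix and test the result by \eqref{cert}.
If the test fails, the steps $\mathcal S$ give a better approximation of $H$,
which shows what went wrong.

Let $\ell=\lceil\log_\beta\frac{72}{\alpha q}\rceil$. The method keeps a point
$x_k$, a bound $\Delta_k\ge F(x_k)-F^*$, and a symmetric matrix $Y_k$. In stage
$k$, it uses $X=e^{Y_k}/\tr e^{Y_k}$ and points $y_j$, for which we define
\begin{gather*}
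r_j=\Big(\frac{72\Delta_k}{\mu\beta^j}\Big)^{1/4},\qquad
K_j=\Big(I+\frac{\nabla^2f(y_j)}{\Lambda Lr_j^2}\Big)^{-1},\qquad
\Sigma_j=\tau r_j^2K_jXK_j,\\
Z_j^+=K_jM(u)K_j,\qquad
Z_j^-=\frac{K_j\nabla^2f(x_{k+1})K_j}{2\Lambda Lr_j^2}.
\end{gather*}
Here $u$ is a unit eigenvector for the smallest eigenvalue of
$\nabla^2f_{\Sigma_j}(y_j)$, and $M(u)$ is the matrix \eqref{psd} at $y_j$ in
scale $r_j$. It needs one more call of the oracle, with $\Sigma=uu^T$. We call
step $j$ \emph{flat} if this eigenvalue is less than $\nu Lr_j^2$, and
\emph{biased} if $\la Z_j^-,X\ra>8\Lambda^{-2}$.
\begin{equation}\label{met-main}
\method{Smoothed Newton Method}{
{\bf Initialization.} Choose $x_0\in\dom\psi$ and $\beta\ge2$. Set $Y_0=0$.\\[1ex]
{\bf $k$th stage ($k\ge0$).}\\
(a) Set $y_0=x_k$. For $j=0,\dots,2\ell-1$: if step $j$ is flat, go to (c);
otherwise, compute $y_{j+1}$ from $(y_j,\Sigma_j)$ by \eqref{step}.\\[0.5ex]
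(b) If $F(y_{2\ell})-F(\mathcal S(y_{2\ell}))\le\alpha\beta^{-\ell}\Delta_k$, set
$x_{k+1}=y_{2\ell}$, $\Delta_{k+1}=\beta^{-\ell}\Delta_k$, $Y_{k+1}=Y_k$, and end
the stage.\\[0.5ex]
(c) Compute $x_{k+1}$ from $x_k$ by
$\lceil\alpha^{-1}\ln(\Lambda^2\beta^{2\ell})\rceil$ steps $\mathcal S$, and set
$\Delta_{k+1}=\Lambda^{-2}\beta^{-2\ell}\Delta_k$. Find the first step $j$ which
is flat or biased. Set $Y_{k+1}=Y_k+Z_j^+$ if it is flat, $Y_{k+1}=Y_k-Z_j^-$ if
it is not, and $Y_{k+1}=Y_k$ if there is no such step.}
\end{equation}
By \eqref{base} and \eqref{cert}, we always have $F(x_k)-F^*\le\Delta_k$. A stage
which reaches (c) is called a \emph{failure}. In the rest of this section,
Assumption~\ref{as-main} is in force.

\begin{lemma}\label{lm-fail}
Every failure has a flat or biased step. For the first such step $j$, the point
$y_j$ is $r_j$-close.
\end{lemma}
\begin{proof}
By Lemma~\ref{lm-close}, $y_0$ is $r_0$-close, and $x_{k+1}$ is
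$\Lambda^{-1/2}r_j$-close for every $j\le2\ell$. So in scale $r_j$, the matrix
$A'=\nabla^2f(x_{k+1})$ satisfies
\begin{equation}\label{Aprime}
H\preceq2A'+\Lambda^{-1}I,\qquad A'\preceq2H+\Lambda^{-1}I .
\end{equation}
If step $j$ is not biased, then $\la A',\Sigma_j\ra\le16\tau/\Lambda$, and
therefore $\la H,\Sigma_j\ra\le33\tau/\Lambda\le1/\nu$. If it is not flat either,
then \eqref{good} holds. By Lemma~\ref{lm-step} and induction, $y_j$ is
$r_j$-close up to and including the first flat or biased step. If there were no
such step, we would have
\[
F(y_{2\ell})-F^*\le Lr_{2\ell}^4=72q^{-1}\beta^{-2\ell}\Delta_k
\le\alpha\beta^{-\ell}\Delta_k,
\]
and the test in (b) would be passed.
\end{proof}

Consider any finite number of stages. Let $n_+$ and $n_-$ be the numbers of
updates by $Z^+$ and by $Z^-$. Note that the squared radius $r_j^2$ drops at least
by the factor $\Lambda$ from one update to the next. The following lemma says
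that the flat directions cannot all be unrelated. This is where we use positive
definiteness of the fourth derivative in an essential way.

\begin{lemma}\label{lm-flat}
Each added matrix satisfies $0\preceq Z^+\preceq\frac54I$ and
$\la Z^+,X\ra\le q/64$. Their sum has an eigenvalue at least $qn_+/16$.
\end{lemma}
\begin{proof}
In the scale of the step, write $A$, $K$, $\Sigma$ for its matrices, and
$G=\nabla^2f_\Sigma(y_j)$. We have $0\preceq K\preceq I$ and
$KAK\preceq\frac\Lambda4I$. Together with \eqref{psd}, this gives the bounds on
$Z^+$ and
\[
\la Z^+,X\ra\le\frac2\tau(G-A)[u]^2+\frac3{2\Lambda}\le\frac{3\nu}\tau\le\frac q{64}.
\]
Also, $\|u\|_H^2\le\frac94\nu+3$ by \eqref{AH} and \eqref{AG}.

Let us number these updates by $i=1,\dots,n_+$ in their order. Fix $i\le l$ and
work in the scale of update $i$. The radii decrease, so the bound on
$\|u_l\|_H^2$ holds in this scale too, and \eqref{AH} gives $A_i[u_l]^2\le5\nu$.
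Put $v=u_l-K_iu_l$. Since $t^2/(1+t)^2\le t/4$ for $t\ge0$, we have
$\|v\|^2\le5\nu/(4\Lambda)$. Moreover, $A_i[v]^2\le5\nu$. Hence, the matrix
$M_i=M(u_i)\succeq0$ satisfies $M_i[v]^2\le2\nu/\Lambda$. For the scale-invariant
form $Q=D^4f(x^*)/L$, Assumption~\ref{as-main} now gives
\[
Q[u_i]^2[u_l]^2\le M_i[u_l]^2\le2M_i[K_iu_l]^2+2M_i[v]^2
\le2Z_i^+[u_l]^2+4\nu/\Lambda .
\]
Let $\xi=\sum_i\pm u_i$ with independent random signs. Then
$\mathsf E\|\xi\|^4\ge n_+^2$, and
\[
qn_+^2\le\mathsf EQ[\xi]^4\le6\sum_{i\le l}Q[u_i]^2[u_l]^2
\le12\,n_+\lambda_{\max}\Big(\sum_iZ_i^+\Big)+\frac{24\nu}\Lambda n_+^2 .
\]
It remains to note that $24\nu/\Lambda\le q/4$.
\end{proof}

The next lemma expresses the fact that each eigenvector of $H$ is harmful only
around one scale.

\begin{lemma}\label{lm-bias}
Each subtracted matrix satisfies $0\preceq Z^-\preceq I$. Their sum is at most
$(16+3n_-\Lambda^{-2})I$.
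\end{lemma}
\begin{proof}
We work in the scale of the step. By \eqref{Aprime} and \eqref{AH},
$A'\preceq4A+3I$. So $KA'K\preceq(\Lambda+3)I$, which proves the first claim.

Let $\|w\|=1$ and $v=Kw$. Then $\|v\|\le1$ and
$(H+\Lambda I)v=\Lambda w-(A-H)v$. Put $\varphi(t)=t/(1+t)^2$. Since
$\|H^{1/2}(H+\Lambda I)^{-1}\|\le\frac12\Lambda^{-1/2}$, inequality \eqref{rot}
gives
\[
\|v\|_H\le\big(\Lambda\varphi(H/\Lambda)[w]^2\big)^{1/2}
+\tfrac34\Lambda^{-1/2}(\|v\|_H+1).
\]
As $\Lambda\ge9$, we conclude that
$KHK\preceq4\Lambda\varphi(H/\Lambda)+2\Lambda^{-1}I$. Using \eqref{Aprime} and
returning to the original scale, we get
\[
Z^-\preceq4\,\varphi\Big(\frac H{\Lambda Lr^2}\Big)+3\Lambda^{-2}I,
\]
where $r$ is the radius of the step. We have $\varphi(t)\le\min\{t,1/t\}$, and
$r^2$ is at least halved between updates. Hence, for each eigenvalue of $H$, the
values of $\varphi$ sum to at most four.
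\end{proof}

We count as a \emph{step} each pass of the loop in (a) and each use of
$\mathcal S$. The method needs $O(1)$ oracle calls, $O(1)$ matrix decompositions,
and at most one auxiliary problem per step.

\begin{theorem}\label{th-main}
Under Assumption~\ref{as-main}, method \eqref{met-main} has at most
$\Lambda^2(16+\ln n)$ failures in its whole run. It finds a point with
$F(x_k)-F^*\le\Delta_k\le\epsilon$ in
\begin{equation}\label{rate-main}
O\Big(\frac m{\ln\beta}+\beta^4q^{-7/3}\ln\frac\beta q\,\ln(2n)\Big)
\end{equation}
steps. For $\beta=2+(m/\Gamma)^{1/10}$, this gives the bound \eqref{main}.
\end{theorem}
\begin{proof}
We use the standard potential $\Phi(Y)=\ln\tr e^Y\ge\lambda_{\max}(Y)$. By the
Golden--Thompson inequality, $\Phi(Y+Z)\le\Phi(Y)+\ln\la e^Z,X\ra$. Note that
$e^t\le1+2t$ on $[0,\frac54]$ and $e^{-t}\le1-t/2$ on $[0,1]$. Therefore, adding
$Z^+$ increases $\Phi$ by at most $q/32$, and subtracting $Z^-$ decreases it by at
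least $4\Lambda^{-2}$. By Lemmas~\ref{lm-flat} and~\ref{lm-bias},
\[
\frac{qn_+}{16}-16-\frac{3n_-}{\Lambda^2}\le\lambda_{\max}(Y_k)
\le\ln n+\frac{qn_+}{32}-\frac{4n_-}{\Lambda^2}.
\]
Since $q/32\ge\Lambda^{-2}$, we get $n_++n_-\le\Lambda^2(16+\ln n)$. By
Lemma~\ref{lm-fail}, $n_++n_-$ is the number of failures.

A failure takes $O(q^{-1/3}\ln(\beta/q))$ steps, and $\Lambda=2^{26}\beta^2/q$.
Any other stage takes $2\ell+1$ steps, and at most $1+m/(\ell\ln\beta)$ of them
are needed. This proves \eqref{rate-main}. Its second term is
$O(\beta^5\Gamma)$. For the indicated $\beta$, this is
$O(\Gamma+\sqrt{m\Gamma})$, and $\ln\beta\ge\frac1{10}\ln(2+m/\Gamma)$. So we
obtain \eqref{main}.
\end{proof}

Already for $\beta=2$, the bound is $O(m+\Gamma)$, and the condition number has
moved into an additive term. Note also that a failure gives progress
proportional to its cost. Hence, on every Q-regular problem, the method needs at
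most $O(q^{-1/3}(m+\ln(\beta/q)))$ steps, even without Assumption~\ref{as-main}.

\section{Lower complexity bounds}\label{sc-low}

In this section, $\psi\equiv0$, $x_0=0$, and the methods are deterministic. We use
resisting oracles and the usual chain of differences \cite{ASS,Imp}. As in
\cite{Bai}, the center of the quartic growth has to move from scale to scale.
There, this is done by local modifications of the function. To stay within
polynomials, we use cubic terms on nested subspaces.

Fix $\rho\in(0,1)$ and integers $D\ge1$ and $\kappa\ge1/(1-\rho)$. Put
$\zeta_j=\rho^j$ and $\sigma_j^2=\sum_{i=j}^D\zeta_i^2$. Fix an orthogonal
decomposition $\R^n=E_0\oplus\dots\oplus E_D$, and let $x^{(j)}$ be the component
of $x$ in $E_j$. The resisting oracle will choose subspaces
\[
\R^n=W_0\supseteq W_1\supseteq\dots\supseteq W_{D+1}=\{0\},\qquad
W_j\subseteq E_j\oplus\dots\oplus E_D,
\]
and unit vectors $v_j\in W_j\cap E_j$. Let $P_j$ be the projector onto $W_j$. Put
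$\Pi_j=P_j-P_{j+1}$, $z_j=\la v_j,x\ra$, $\bar x=\sum_j\zeta_jv_j$, and
\[
g(x)=\|x\|^4+2\sigma_0^2\|x\|^2+384\kappa\sum_{j=0}^D\zeta_j^2\|x^{(j)}\|^2
-4\sum_{j=0}^D\zeta_jz_j\|P_{j+1}x\|^2 .
\]

\begin{lemma}\label{lm-g}
We have $\nabla g(\bar x)=\sum_j\gamma_j\zeta_j^3v_j$, where the numbers
$\gamma_j\in(0,776\kappa]$ depend only on $\rho,\kappa,D$. For all $x$ and $h$,
\begin{equation}\label{gconv}
\nabla^2g(x)[h]^2\ge\tfrac12V^2+U^2,
\end{equation}
where $V=\|x-\bar x\|\|h\|$ and $U=\big(\sum_j\sigma_j^2\|\Pi_jh\|^2\big)^{1/2}$.
\end{lemma}
\begin{proof}
Differentiation gives
$\gamma_j\zeta_j^2=8\sigma_j^2-4\sigma_{j+1}^2+768\kappa\zeta_j^2$, and
$\sigma_j^2\le\kappa\zeta_j^2$. This proves the first claim.

Put $y=x-\bar x$ and $p_j=\zeta_j\la v_j,h\ra$. The third term of $g$ contributes
at least $768\kappa\|p\|^2$ to $\nabla^2g(x)[h]^2$. The other terms give
$I_1+I_2$, where
\begin{align*}
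I_1&=4(\|x\|^2+\sigma_0^2)\|h\|^2-8\sum_i\zeta_iz_i\|P_{i+1}h\|^2\\
&=4\sum_j\|\Pi_jh\|^2\Big(\Big\|x-\sum_{i<j}\zeta_iv_i\Big\|^2+\sigma_j^2\Big)
\ge V^2+2U^2,\\
I_2&=8\la x,h\ra^2-16\sum_ip_i\la P_{i+1}x,h\ra\\
&=8\|p\|^2+8\la y,h\ra^2+16\sum_j\la\Pi_jy,h\ra\sum_{i\ge j}p_i .
\end{align*}
Since $\sigma_{j+3\kappa}\le e^{-3}\sigma_j$, splitting the last sum after
$3\kappa$ terms gives
$|\sum_{i\ge j}p_i|\le\sqrt{3\kappa}\|p\|+\frac1{16}\sigma_j\|h\|$. Therefore,
\[
I_2\ge-16\sqrt{3\kappa}\|p\|V-UV\ge-768\kappa\|p\|^2-U^2-\tfrac12V^2 .\qedhere
\]
\end{proof}

In the next two theorems, the method knows $\mu$, $L$, and $\Delta_0$ in advance.

\begin{theorem}\label{th-low1}
Let $\kappa\ge2$ be an integer and $n\ge(k+2)^2$. For any method making $k$ calls
of the ordinary second-order oracle, there is a convex quartic polynomial
satisfying \eqref{qreg} with $q=\kappa^{-5}/1170$, for which the residual of the
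output is at least $\frac34(1-1/\kappa)^{4k+7}\Delta_0$.
\end{theorem}
\begin{proof}
Take $D=k+1$, $\rho=1-1/\kappa$, and $\dim E_j\ge D+1$. Put
$\eta=\kappa^{-5}/65$, $a=(\kappa-1)^{-3}-\kappa^{-3}$,
$\Delta_0=4(\kappa-1)^{-3}$, and
\[
f=\eta g+\sum_{j<D}(z_j-z_{j+1})^4
+\sum_{j\le D}\Big(a-\frac{\eta\gamma_j}4\Big)z_j^4
+\kappa^{-3}z_D^4-\Delta_0z_0 .
\]
Since $a\ge3\kappa^{-4}\ge\eta\gamma_j/4$, all terms are convex. The quartic form
of $f$ lies between $\eta\|x\|^4$ and $18\|x\|^4$. Using
$\zeta_j-\zeta_{j+1}=\zeta_j/\kappa$ and
$\zeta_{j-1}-\zeta_j=\zeta_j/(\kappa-1)$, we find that $\nabla f(\bar x)=0$. By
convexity, $f(0)-F^*\le-\la\nabla f(0),\bar x\ra=\Delta_0$.

Let $x_1,\dots,x_k$ be the test points and $x_D$ the output. After receiving
$x_t$, let $W_t$ consist of all vectors in $E_t\oplus\dots\oplus E_D$ orthogonal
to $x_1,\dots,x_t$, and choose $v_t$. Each term of $f$ not yet determined is a
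sum of products of at least three linear forms vanishing at $x_t$. So it does not
affect the answer. At the output, $z_D=0$. The residual there is at least the
Bregman distance of the term $\kappa^{-3}z_D^4$, which is
$3\kappa^{-3}\rho^{4D}=\frac34\rho^{4D+3}\Delta_0$.
\end{proof}

\begin{theorem}\label{th-low2}
Let $n\ge n_0=3(k+2)^3$. For any method making $k$ calls of the smoothed oracle,
there is a convex quartic polynomial with $q=1$, for which the residual of the
output is at least $10^{-5}n_0^{-12(k+1)}\Delta_0$.
\end{theorem}
\begin{proof}
Take $D=k+1$, $\kappa=2$, $\rho=n_0^{-3}$, and $\dim E_j=3(D+1)^2$ for $j\ge1$.
Define
\[
c_{D+1}=0,\qquad c_j=\rho^2(\gamma_j-2\rho^2c_{j+1})\quad(1\le j\le D),\qquad
c_0=\gamma_0-2\rho^2c_1 .
\]
Since $n_0\ge24$, we have $|c_j|\le0.01$ for $j\ge1$, and $c_0\le\Delta_0:=1553$.
Let
\[
f=g-c_0z_0+\sum_{j=1}^D\zeta_jz_jC_j[x]^2,\qquad C_j=R_j-c_jv_{j-1}v_{j-1}^T,
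\]
with the matrices $R_j$ chosen below.

\emph{The resisting oracle.} Fix $v_0$, and put $O_0=\emptyset$, $W_0'=\R^n$, and
$W_1=E_1\oplus\dots\oplus E_D$. Let $(x_j,\Sigma_j)$ be the $j$th call, the output
being counted as the call $(x_D,0)$. After receiving it, we make four choices.
\begin{enumerate}
\item Put $W_j'=\{w\in W_j:\ w\perp x_j\}$ and
$\chi(w)=(\Sigma_l[w]^2)_{l\le j}\in\R^j$. Choose a set $O_j$ of at most $j$ unit
vectors in $W_j'$ such that for each unit $w\in W_j'$, $\chi(w)$ is a combination
of the vectors $\chi(O_j)$ with coefficients in $[-1,1]$. By Cramer's rule, it
suffices to take a basis of maximal volume among the vectors $\chi(w)$ (a
barycentric spanner \cite{AwK}).
\item Choose a unit $v_j\in W_j'\cap E_j$ orthogonal to $O_j$ and to all
$\Sigma_lw$ with $l<j$ and $w\in O_{j-1}\cup\{v_{j-1}\}$.
\item Let $W_{j+1}$ consist of the vectors in
$W_j'\cap(E_{j+1}\oplus\dots\oplus E_D)$ orthogonal to $O_j$ and to all
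$\Sigma_lv_j$ with $l<j$.
\item Choose $R_j=\sum_{w\in O_{j-1}}\theta_www^T$ with $|\theta_w|\le4n_0+1$ so
that the matrix $S_j=C_j-4P_{j+1}$ satisfies $\la S_j,\Sigma_l\ra=0$ for $l<j$.
\end{enumerate}
The second choice is possible because at most $2j^2+1$ linear conditions have
been imposed in $E_j$. The fourth one is possible by the property of $O_{j-1}$,
since $W_{j+1}$ and $v_{j-1}$ lie in $W_{j-1}'$.

For $j\ge1$, the whole $j$th cubic term of $f$ is $\pi_j(x)=\zeta_jz_jS_j[x]^2$,
and it is determined at call $j$. For $l<j$, we have $\la v_j,x_l\ra=0$,
$S_jx_l=0$, and $S_j\Sigma_lv_j=0$. So $\pi_j$ and its first two derivatives
vanish at $x_l$, and
\[
\la\nabla^2\pi_j(x),\Sigma_l\ra
=2\zeta_jz_j\la S_j,\Sigma_l\ra+4\zeta_j\la S_j\Sigma_lv_j,x\ra\equiv0 .
\]
Thus, $\pi_j$ does not affect the earlier answers.

\emph{The polynomial.} Each $O_{j-1}$ is orthogonal to all $v_i$. Hence,
$R_j\bar x=0$, and the choice of $c_j$ gives $\nabla f(\bar x)=0$. Further,
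$C_j=\Pi_{j-1}C_j\Pi_{j-1}$ and $\|C_j\|\le b:=5n_0D$, with $b\rho\le\frac1{96}$.
For $y=x-\bar x$, we have $|z_j|\le\zeta_j+\|y\|$,
$\|C_jx\|\le b\|y\|+0.01\zeta_{j-1}$, and $|\la v_j,h\ra|\le\|\Pi_jh\|$. By the
Cauchy--Schwarz inequality,
\begin{multline*}
\sum_{j=1}^D\zeta_j\big|2z_jC_j[h]^2+4\la v_j,h\ra\la C_jx,h\ra\big|\\
\le(2b\rho^2+0.04)U^2+6b\rho\,UV\le\tfrac1{16}(U^2+UV).
\end{multline*}
In view of \eqref{gconv}, $\nabla^2f(x)\succeq\frac14\|y\|^2I$. So $f$ is convex,
$f(x)-F^*\ge\|y\|^4/48$, and $f(0)-F^*\le c_0\le\Delta_0$. At the output, $z_D=0$,
and therefore $\|y\|\ge\rho^D$.
\end{proof}

\section{Applications}\label{sc-app}

Consider first a convex quartic polynomial satisfying \eqref{qreg}.
Assumption~\ref{as-main} holds automatically, so the bound \eqref{main} is global
for every $\psi$. If $f$ is given by its monomials, then $f_\Sigma$ is formed in
one pass over them. Hence, a call of the smoothed oracle has the same order of
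cost as an evaluation of the Hessian. For a polynomial in a black box, the
gradient and the Hessian of $f_\Sigma$ are the averages of those of $f$ over the
$2n$ points $x\pm\sqrt n\,\Sigma^{1/2}e_i$. In that case, the gain concerns only
the number of sequential rounds and auxiliary problems.

Let $q$ be fixed, $m\to\infty$, and $3(m+2)^3\le n\le e^{\sqrt m}$. By
Theorems~\ref{th-main} and~\ref{th-low2}, the deterministic complexity of these
polynomials for the smoothed oracle is
\[
\Theta\Big(\frac{\ln(\Delta_0/\epsilon)}{\ln\ln(\Delta_0/\epsilon)}\Big),
\]
with asymptotic constants independent of $q$. In the same range, for $q$ below an
absolute constant, Theorem~\ref{th-low1} shows that the ordinary oracle requires
$\Omega(q^{-1/5}m)$ calls.

Next, let $f$ be convex and satisfy \eqref{qreg} on $\R^n$, and let $D^4f$ be
Lipschitz continuous with constant $L_4$. Assumption~\ref{as-main} holds once
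$4\Lambda^2L_4\bar r\le L$. By \eqref{base}, this is ensured by
$O(q^{-1/3}[\ln\Lambda+\ln(1+L_4^4\Delta_0/L^5)])$ preliminary steps $\mathcal S$.
The term with $\ln\Lambda$ is absorbed by \eqref{rate-main}. So from any starting
point, problem \eqref{prob} is solved in
\[
O\Big(q^{-1/3}\ln\Big(1+\frac{L_4^4\Delta_0}{L^5}\Big)+\Gamma
+\frac m{\ln(2+m/\Gamma)}\Big)
\]
steps. This bound does not involve the spectrum of $\nabla^2f(x^*)$. For
$f(x)=\sum_i\phi_i(\la a_i,x\ra)$, the smoothing only replaces $\phi_i$ by
$\phi_i+\frac12\Sigma[a_i]^2\phi_i''$, so the oracle is again as cheap as the
Hessian.

For an arbitrary Q-regular function, replace $L$ by $2L$. By continuity of
$D^4f$, for each $\beta$, Assumption~\ref{as-main} holds after a finite number of
steps $\mathcal S$, which depends on $f$. Afterwards, the coefficient of $m$ in
\eqref{rate-main} is $O(1/\ln\beta)$. It does not depend on $q$ and can be made
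arbitrarily small.

Finally, Theorem~\ref{th-expl} needs no modulus of continuity. It covers sums of
univariate Q-regular losses. Indeed, if $\phi$ is convex, $\phi''''\ge\mu_0>0$,
and $t_0$ is the (known) minimizer of $\phi''$, then
$\phi(t)-\frac{\mu_0}{24}(t-t_0)^4$ is convex. The simplest example is the
regression problem $f(x)=\frac1{24}\|Bx-b\|_4^4$, where $B$ has $p$ rows and full
column rank. In the Euclidean norm $\|Bh\|_2$, we have $L=1$, $\mu=1/p$, and
$s_i=1$. Method \eqref{met-expl} then needs
\[
O\big(m+p^{1/5}m^{4/5}\ln^{1/5}m\big)
\]
iterations, while restarting the same inner method without thresholding
guarantees $O(p^{1/5}m)$.

\end{document}
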